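\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Characterization of Learnability\\
for Stochastic Noisy Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits whose mean reward function lies in a known
class $\F$ and whose noise is arbitrary. \citet{hw25} proved that a
near-optimal arm can be found in a bounded number of rounds exactly when the
generalized maximin volume of $\F$ is positive at every scale. Existing proofs
draw a finite pool of arms and then solve a finite-armed bandit problem on it.

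We give a proof in which no mean is estimated and the learner never compares
two arms. It draws an arm, pulls it $k$ times, and accepts it with probability
equal to the product of the rewards. The analysis is one geometric series and
needs no concentration inequality. The converse is one sum over binary
strings. In separate sections we recover the known query complexity bound and
the extensions to unbounded and Gaussian noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the multi-armed bandit problem \citep{robbins52}, a learner tries actions,
called arms, one at a time, and looks for a good one on the basis of noisy
rewards. Picture someone searching a bag of coins for one that favors heads
about as much as any. She could take out a handful, estimate every bias, and
compare the estimates. She could also keep the first coin that lands heads $k$
times in a row. The point of this paper is that the second rule is enough to
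characterize bandit learnability, and that it takes very little to analyze.

The question is which classes of mean reward functions can be learned.
\citet{hy23} showed that for noiseless rewards the answer can be independent
of ZFC, and asked about arbitrary noise. \citet{hw25} settled that case by
Theorem~\ref{thm:main} below. For sufficiency they sample a pool of arms,
estimate each mean by Hoeffding's inequality, take a union bound over the
pool, and pass from the best empirical mean to the true means. For necessity
they couple two executions of a learner. \citet{chen24} concurrently obtained
a characterization by the reciprocal quantity, the fractional covering number,
using a reduction to finite-armed bandits and an interactive form of Fano's
method. The extension to oblivious adversaries by \citet{hw26} keeps the pool
and the coupling, and runs Exp3-IX on the pool.

The setting is as follows. The arms form a measurable space $\Pi$, and $\F$ is
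a nonempty class of measurable functions $\Pi\to[0,1]$. A \emph{model} is a
probability kernel $M$ from $\Pi$ to $[0,1]$. Pulling $\pi$ yields a reward
with law $M(\pi)$, independently of the past given $\pi$. We write
$\mathcal{M}_\F$ for the set of all models whose mean function
$f(\pi)=\E_{r\sim M(\pi)}[r]$ belongs to $\F$. An arm $\pi$ is
\emph{$\alpha$-optimal} if $f(\pi)\ge\sup f-\alpha$. A learner chooses its
pulls and its output as measurable functions of a random seed and the rewards
seen so far. The \emph{query complexity} $QC(\F,\alpha,\delta)$ is the least
$T$ for which some learner making at most $T$ pulls outputs an
$\alpha$-optimal arm with probability at least $1-\delta$ under every model in
$\mathcal{M}_\F$. The class is \emph{learnable with arbitrary noise} if this
is finite for all $\alpha,\delta\in(0,1)$. Its \emph{generalized maximin
volume} is
\[
  \gamma_{\F,\alpha}=\sup_{p}\ \inf_{f\in\F}\
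  p\bigl(\{\pi: f(\pi)\ge\sup f-\alpha\}\bigr),
\]
where $p$ ranges over the probability distributions on $\Pi$.

\begin{theorem}[\citealp{hw25}]
\label{thm:main}
The classes $\F$ that are learnable with arbitrary noise are exactly those
with $\gamma_{\F,\alpha}>0$ for every $\alpha\in(0,1)$.
\end{theorem}

Our contribution is a shorter proof of this theorem that quotes no auxiliary
result. For sufficiency, the concentration inequality, the union bound and the
passage from empirical to true means are all replaced by one identity: $k$
independent rewards of an arm $\pi$ satisfy $\E[r_1\cdots r_k]=f(\pi)^k$,
whatever the noise. For necessity, we keep the distribution constructed by
\citet{hw25} and remove the coupling from its analysis. We add two
complements.
\begin{itemize}
  \item The learner in our proof uses many more queries than theirs.
  Theorem~\ref{thm:main} asserts no rate, but we also derive their upper bound
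  on $QC$ in a few lines.
  \item Their extensions to unbounded and Gaussian noise follow from our two
  arguments, without median-of-means estimation and without discretizing the
  Gaussian law.
\end{itemize}

The sampling device is classical. It is rejection sampling \citep{vn51} with
an elementary Bernoulli factory \citep{ko94}. The closest work is the
\emph{Bernoulli race} of \citet{dhkn17}, who analyze it by the same geometric
series and use it with exponential weights as a soft maximum over finitely
many alternatives in mechanism design. Our learner is a truncated race among
coins of bias $f(\pi)^k$. \citet{msd04} multiply independent utilities to
concentrate a sampler near an optimal design, and run-based rules for
infinitely many Bernoulli arms appear in \citet{hpr96} and \citet{berry97}. To
our knowledge, the device has not been used to prove Theorem~\ref{thm:main}.

Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}.
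Section~\ref{sec:rate} treats query complexity, and Section~\ref{sec:noise}
treats the other noise models.

\section{Proof of the Characterization}
\label{sec:main}

Theorem~\ref{thm:upper} gives sufficiency and Theorem~\ref{thm:lower} gives
necessity. Applied at every $\alpha$, they prove Theorem~\ref{thm:main}.
Throughout, $\alpha,\delta\in(0,1)$.

\begin{algorithm}[htbp]
\caption{Learning by rejection sampling}
\label{alg:race}
\textbf{Input:} a distribution $p$ on $\Pi$ and positive integers $k,m$.

\smallskip
Repeat the following \emph{trial} at most $m$ times:

\quad Draw $\pi\sim p$ and pull it $k$ times, receiving $r_1,\dots,r_k$.

\quad With probability $r_1r_2\cdots r_k$, accept $\pi$ and stop.

\smallskip
\textbf{Output:} the last arm drawn.
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
If $\gamma_{\F,\alpha/2}>0$, then $QC(\F,\alpha,\delta)<\infty$.
\end{theorem}

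\begin{proof}
Choose $p$ and $\gamma\in(0,1]$ so that the $\alpha/2$-optimal arms of every
$f\in\F$ have $p$-mass at least $\gamma$. Run Algorithm~\ref{alg:race} on a
model with mean function $f\in\F$, and put $s=\sup f$. We may assume
$s>\alpha$, since otherwise every arm is $\alpha$-optimal.

Given $\pi$, the $k$ rewards are independent with mean $f(\pi)$, so $\pi$ is
accepted with probability $f(\pi)^k$. Let $a$ be the probability that a trial
accepts, and $b$ the probability that it accepts an arm that is not
$\alpha$-optimal. Then
\[
  a\ge\gamma\,(s-\alpha/2)^k
  \qquad\text{and}\qquad
  b\le(s-\alpha)^k .
\]
The algorithm fails only if it accepts such an arm or accepts nothing. The
trials are independent, so this has probability
\[
  \sum_{j=0}^{m-1}(1-a)^j\,b+(1-a)^m
  \ \le\ \frac ba+(1-a)^m
  \ \le\ \frac{(1-\alpha/2)^k}{\gamma}+\bigl(1-\gamma(\alpha/2)^k\bigr)^m ,
\]
where the last step uses $\alpha/2\le s-\alpha/2\le1$. The right side does not
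depend on the model. Choose $k$ to make its first term at most $\delta/2$, and
then $m$ to do the same for the second. At most $km$ pulls are made.
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
If $T=QC(\F,\alpha,\delta)<\infty$, then
$\gamma_{\F,\alpha}\ge(1-\delta)2^{-T}>0$.
\end{theorem}

\begin{proof}
Take a successful learner, padded to make exactly $T$ pulls, and let
$A(\omega,x)$ be its output on seed $\omega$ and rewards $x\in\{0,1\}^T$. Let
$p$ be the law of $A(\omega,x)$ when $x$ is uniform and independent of
$\omega$. Fix $f\in\F$, and let $G$ be its set of $\alpha$-optimal arms. The
model with Bernoulli$(f(\pi))$ rewards lies in $\mathcal{M}_\F$, and the
learner can succeed on it only if $A(\omega,x)\in G$ for some $x$. Hence
\[
  1-\delta\ \le\sum_{x\in\{0,1\}^T}\Prob_\omega\bigl(A(\omega,x)\in G\bigr)
  \ =\ 2^T\,p(G). \qedhere
\]
\end{proof}

\begin{remark}
Conditioned on acceptance, Algorithm~\ref{alg:race} outputs an exact sample
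from the distribution proportional to $f^k\,dp$. Thus the noise disappears
from the problem at the first step. What remains is the fact that a high power
of $f$ concentrates where $f$ is nearly largest. For binary rewards, the
algorithm is the rule of $k$ heads in a row from Section~\ref{sec:intro}.
\end{remark}

\section{Query Complexity}
\label{sec:rate}

\citet{hw25} accompany Theorem~\ref{thm:main} with two bounds on $QC$. Their
lower bound,
$QC(\F,\alpha,\delta)\ge\log_2\frac{1-\delta}{\gamma_{\F,\alpha}}$, is
Theorem~\ref{thm:lower}. Our analysis of Algorithm~\ref{alg:race} does not
give their upper bound. It allows
$k=\lceil\frac2\alpha\ln\frac{2}{\gamma\delta}\rceil$ and
$m=\lceil\frac1\gamma(\frac2\alpha)^k\ln\frac2\delta\rceil$, so $km$ is
polynomial in $1/\gamma$ and $1/\delta$, with a degree that grows as
$\alpha\to0$. To obtain their rate we return to their scheme of ranking a pool
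of arms, but rank by products. The analysis is the moment method of
\citet{chernoff52}, applied to a ratio of two scores.

\begin{theorem}
\label{thm:rate}
If $\gamma_{\F,\alpha/2}>0$, then
\[
  QC(\F,\alpha,\delta)=
  O\!\left(\frac{1}{\alpha^2\gamma_{\F,\alpha/2}}\,
  \log\frac2\delta\,\log\frac{2}{\delta\gamma_{\F,\alpha/2}}\right).
\]
\end{theorem}

\begin{proof}
Take $p$ as in the proof of Theorem~\ref{thm:upper}, with
$\gamma=\gamma_{\F,\alpha/2}/2$, and put $\lambda=\alpha/4$. Draw
$\pi_1,\dots,\pi_m$ independently from $p$ and pull each $k$ times. Let $W_i$
be the product of $1+\lambda r$ over the $k$ rewards $r$ of $\pi_i$, and
output an arm with the largest $W_i$.

Except with probability at most $(1-\gamma)^m$, some $\pi_j$ is
$\alpha/2$-optimal. Condition on such a draw, and suppose $\pi_i$ is not
$\alpha$-optimal. Rewards $r$ of $\pi_i$ and $r'$ of $\pi_j$ satisfy
\[
  \frac{1+\lambda r}{1+\lambda r'}
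  =1+\lambda(r-r')+\frac{\lambda^2r'(r'-r)}{1+\lambda r'}
  \le1+\lambda(r-r')+\lambda^2 ,
\]
and the right side has mean at most
$1-\lambda\alpha/2+\lambda^2=1-\alpha^2/16$. By Markov's inequality and
independence, $\Prob(W_i\ge W_j)\le\E[W_i/W_j]\le(1-\alpha^2/16)^k$. The
failure probability is therefore at most $(1-\gamma)^m+m(1-\alpha^2/16)^k$.
This is at most $\delta$ for $m=\lceil\frac1\gamma\ln\frac2\delta\rceil$ and
$k=\lceil\frac{16}{\alpha^2}\ln\frac{2m}\delta\rceil$, and then $km$ has the
stated order.
\end{proof}

\section{Unbounded and Gaussian Noise}
\label{sec:noise}

Fix a known $\sigma>0$. We define learnability \emph{with unbounded noise} by
replacing $\mathcal{M}_\F$ with the set of all models that have real rewards,
mean function in $\F$, and variance at most $\sigma^2$ at every arm. For
\emph{Gaussian noise} we use the models $M(\pi)=N(f(\pi),\sigma^2)$, and for
\emph{binary noise} the models $M(\pi)=\mathrm{Bernoulli}(f(\pi))$, with
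$f\in\F$. \citet{hw25} showed that the same condition characterizes all three
notions. Sufficiency reduces to Theorem~\ref{thm:upper} by clipping.

\begin{theorem}
\label{thm:unbounded}
If $\gamma_{\F,\alpha}>0$ for every $\alpha\in(0,1)$, then $\F$ is learnable
with unbounded noise.
\end{theorem}

\begin{proof}
Fix $\alpha$ and put $B=2(1+\sigma^2)/\alpha$. Let $\bar r$ be the reward $r$
clipped to $[-B,B]$. Since $|r-\bar r|=(|r|-B)_+\le r^2/(4B)$ and
$\E r^2\le1+\sigma^2$, clipping moves each mean by at most $\alpha/8$. Give
the learner $(\bar r+B)/(2B)\in[0,1]$ in place of $r$. The mean function $g$
of these rewards satisfies
\[
  \bigl|\,2B\,(\sup g-g(\pi))-(\sup f-f(\pi))\,\bigr|\le\alpha/4
  \qquad\text{for all }\pi .
\]
Put $\beta=3\alpha/(8B)$. Arms that are $\alpha/8$-optimal for $f$ are
$\beta/2$-optimal for $g$, so the class $\mathcal G$ of all functions $g$
arising in this way has $\gamma_{\mathcal G,\beta/2}\ge\gamma_{\F,\alpha/8}>0$.
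By Theorem~\ref{thm:upper}, boundedly many pulls yield, with probability at
least $1-\delta$, an arm that is $\beta$-optimal for $g$. Such an arm is
$\alpha$-optimal for $f$.
\end{proof}

For necessity, we replace the fair bits of Theorem~\ref{thm:lower} by samples
from the normalized envelope of the reward densities. This is the normalized
maximum likelihood distribution of \citet{shtarkov87}.

\begin{theorem}
\label{thm:gauss}
Suppose a learner making $T$ pulls outputs an $\alpha$-optimal arm with
probability at least $1-\delta$ under Gaussian noise, for every $f\in\F$. Then
$\gamma_{\F,\alpha}\ge(1-\delta)C^{-T}$, where $C=1+1/(\sigma\sqrt{2\pi})$.
\end{theorem}

\begin{proof}
Let $\varphi_\mu$ be the density of $N(\mu,\sigma^2)$, and put
$h=\sup_{\mu\in[0,1]}\varphi_\mu$. This function equals $\varphi_0$ on
$(-\infty,0]$, the constant $1/(\sigma\sqrt{2\pi})$ on $[0,1]$, and
$\varphi_1$ on $[1,\infty)$, so $\int h=C$. Let $A(\omega,x)$ be the output on
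seed $\omega$ and rewards $x\in\mathbb{R}^T$. Let $p$ be its law when
$x_1,\dots,x_T$ have density $h/C$, independently of each other and of
$\omega$.

Fix $f\in\F$, with set $G$ of $\alpha$-optimal arms. Given $\omega$, the true
rewards have joint density $\prod_t\varphi_{f(\pi_t)}(x_t)\le\prod_th(x_t)$,
where $\pi_t$ is the arm pulled after seeing $x_1,\dots,x_{t-1}$. Hence
\[
  1-\delta\ \le\int_{\mathbb{R}^T}\Prob_\omega\bigl(A(\omega,x)\in G\bigr)
  \prod_{t=1}^Th(x_t)\,dx\ =\ C^T\,p(G). \qedhere
\]
\end{proof}

\begin{corollary}
Each of learnability with arbitrary, binary, unbounded and Gaussian noise is
equivalent to $\gamma_{\F,\alpha}>0$ for every $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
Binary noise is a case of arbitrary noise, and Gaussian noise is a case of
unbounded noise. Theorems~\ref{thm:upper} and~\ref{thm:unbounded} give
sufficiency for the two larger families. The proof of Theorem~\ref{thm:lower},
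which uses only Bernoulli models, and Theorem~\ref{thm:gauss} give necessity
for the two smaller ones.
\end{proof}

\section{Conclusions and Open Directions}

The characterization of learnability for stochastic noisy bandits rests on two
elementary facts. A product of $k$ rewards of an arm has mean $f(\pi)^k$, and
a learner with a fixed seed that reads $T$ bits has at most $2^T$ possible
outputs. The first fact requires the mean of an arm to stay fixed across
pulls. It would be interesting to find an equally direct argument for the
adversarial characterization of \citet{hw26}, where the means change from
round to round.

\end{document}
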